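# THE MEMORY NEEDED FOR NONPARAMETRIC SEQUENTIAL ESTIMATION OF ZEROS OF REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m:[0,1]^d\to\mathbb R^d$ be a $\beta$-Hölder regression function whose boundary signs force a zero. It is observed in Gaussian noise at random points, whose density is bounded above and below, and each observation is seen once. We show that, in the worst case and up to factors $\varepsilon^{o(1)}$, a procedure with $s$ bits of memory needs
$$\varepsilon^{-2-d/\beta}\max\{1,\ \varepsilon^{-(d-1)/\beta}/s\}$$
observations to find a point where $|m|\le\varepsilon$. We attain this bound for $s\ge C\log^2(1/\varepsilon)$ if $d\le3$, and for $s\ge C\varepsilon^{-(d-2)/\beta}\log(1/\varepsilon)$ if $d\ge4$. Hence in every fixed dimension the least memory that permits the minimax exponent is $n^{(d-1)/(2\beta+d)+o(1)}$ bits. The lower bound rests on a general simulation theorem. In Gaussian linear models with moment matching priors, every procedure with small memory can be imitated by an algorithm that reads few coordinates of the unknown.

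*AMS Subject classifications:* Primary: 62L20. Secondary: 62G08, 62C20, 68Q17.

*Keywords and Phrases:* Passive stochastic approximation, estimation of zeros, bounded memory, query complexity, topological degree.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $[0,1]^d\times\mathbb R^d$, and put $m(x)=E(Y\mid X=x)$. We wish to find a zero of $m$ without choosing the design points and without storing the data.

For $d=1$, Härdle and Nixdorf (1986) proposed a kernel version of the Robbins–Monro recursion for this task. Their argument for it was storage: the recursion carries a single number, whereas the obvious competitor estimates the whole curve. This raises the question of how much memory a zero really requires. Their analysis assumes that $m$ points away from its zero. On the line this follows from uniqueness of the zero and the signs at the two ends. In higher dimensions it is a strong additional assumption, and we do not make it.

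We consider all recursions
$$Z_n=g_n(Z_{n-1},X_n,Y_n,\omega),\qquad Z_n\in\{0,1\}^s. \tag{1}$$
Here $Z_0$ is fixed, the $g_n$ are arbitrary measurable maps, and $\omega$ is an independent source of randomness. The procedure stops at the first time $N$ at which $(N,Z_N,\omega)$ lies in a prescribed set. Its estimate $\hat\theta$ is a function of this triple. No charge is made for computation, for the clock or for $\omega$.

Accuracy $\varepsilon$ corresponds to the bandwidth $h=\varepsilon^{1/\beta}$. With unlimited memory about $\varepsilon^{-2}h^{-d}$ observations are needed, and an estimate of the whole function occupies about $h^{-d}$ numbers. We prove that a zero can be found from this many observations with about $h^{-(d-1)}$ bits, and not with fewer. So a recursive method saves exactly one dimension. Below this threshold the sample size grows at least in inverse proportion to $s$. For $d\le3$ this is the whole trade-off, up to factors $\varepsilon^{o(1)}$. For $d\ge4$ we match it only down to about $h^{-(d-2)}$ bits.

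A kernel recursion imitates an active experimenter by waiting for design points to fall where it wants them. A general recursion (1) can do much more. For example, it can average over the whole cube at once. Our simulation theorem shows that under suitable priors this does not help: every recursion can be replaced by an experimenter who inspects about $s$ cells per waiting period.

Optimal rates for passive stochastic approximation were obtained by Nazin, Polyak and Tsybakov (1992) and Tsybakov (1990). Akhavan, Gogolashvili and Tsybakov (2022) treat minima of strongly convex functions. These papers do not bound the memory from below. Zhang and Simon (2021) and Quan and Lin (2022) do so for estimating a whole curve, where the answer is itself large.

Trade-offs between memory and sample size are known for planted structures, see Shamir (2014), Braverman et al. (2016) and Garg et al. (2026). They are also known for a hidden direction with matched moments, see Pensia et al. (2026). Planting suits a maximum, which a local bump can put anywhere. A unique zero forced by the boundary cannot be moved far by a local change.

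For exact evaluations at chosen points, the exponent $d-1$ is due to Hirsch, Papadimitriou and Vavasis (1989) for $d=2$, to Chen and Deng (2008) in general, and to Chen and Teng (2007) for randomized algorithms. From these works we take bisection by degree and the encoding of a path by a vector field. Our simulation theorem is a statistical counterpart of the two-party lifting theorem of Göös, Pitassi and Watson (2017), with a different proof. The nearest statistical result known to us is that of Steinhardt, Valiant and Wager (2016). They relate procedures that extract few bits from each observation to statistical queries.

Section 2 states the results and proves the basic upper bound. Section 3 translates them into rates and fixed width confidence regions. The remaining proofs are in Section 4.

## 2. Results

The design density is unknown and need not be smooth.

(A1) $X$ has a density $f$ with $f_0\le f\le f_1$, where $0<f_0\le1\le f_1$.

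The errors are Gaussian.

(A2) $Y=m(X)+\xi$, where $\xi$ is a standard normal vector independent of $X$.

Let $\beta,L>0$, and let $\ell$ be the largest integer smaller than $\beta$.

(A3) The derivatives of $m$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

A zero is guaranteed by the Poincaré–Miranda condition.

(A4) For each $j$, $m_j(x)\le0$ if $x_j=0$, and $m_j(x)\ge0$ if $x_j=1$.

Consider the procedures (1) that satisfy $P(|m(\hat\theta)|\le\varepsilon)\ge3/4$ whenever (A1)–(A4) hold. Let $n(\varepsilon,s)$ be the infimum of their worst-case values of $EN$. Put
$$h=\varepsilon^{1/\beta},\qquad \lambda=\log(1/\varepsilon),\qquad n_*(\varepsilon,s)=\varepsilon^{-2}h^{-d}\max\{1,\ h^{-(d-1)}/s\}.$$
The parameters $d,\beta,L,f_0,f_1$ are fixed and known, and $\varepsilon$ is sufficiently small. Positive constants $c,C$ do not depend on $\varepsilon$ or $s$.

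**Theorem 1.** *Assume (A1)–(A4), and let $s\ge C\lambda\max\{1,h^{-(d-2)}\}$. There is a procedure (1) with $N\le C\lambda^3n_*(\varepsilon,s)$ and $P(|m(\hat\theta)|\le\varepsilon)\ge1-\varepsilon$.*

We prove this at once, because the proof shows where the exponent $d-1$ comes from.

Let $k$ be a power of two of order $1/h$. For a node $u$ of the grid of mesh $1/k$, let $\chi_u$ be the multilinear hat function and $S_u$ its support. Let $\hat P_u$ be the least squares polynomial of degree $\ell$, fitted to those of $t_0=\lceil C\lambda\varepsilon^{-2}k^d\rceil$ fresh observations that fall in $S_u$. If $kh$ and $C$ are large enough, Lemma 1 below gives
$$\sup_{S_u}|\hat P_u-m|\le\varepsilon/20 \tag{2}$$
outside an event whose probability is any prescribed power of $\varepsilon$. We make only polynomially many fits, so we may assume that (2) always holds. One fit occupies $O(\lambda)$ bits. Thus a batch of $b\asymp s/\lambda$ nodes can be fitted from the same $t_0$ observations.

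Given a box $D$, call $u$ relevant if $\chi_u$ does not vanish identically on $\partial D$. There are $O(k^{d-1})$ relevant nodes. We treat the box in two steps.

*Scan.* Fit the relevant nodes batch by batch. If $|\hat P_u(x)|\le\varepsilon/2$ at some $x\in S_u\cap\partial D$, stop with $\hat\theta=x$. If this never happens, then $|m|\ge9\varepsilon/20$ on $\partial D$.

*Sweep.* For any fits satisfying (2), the function $\hat m=\sum\chi_u\hat P_u$ is within $\varepsilon/20$ of $m$. So both have the same degree on $\partial D$. By Kronecker's formula this degree is $\int_{\partial D}\hat m^*\Omega$, where $\Omega$ is the normalized solid angle form on $\mathbb R^d\setminus\{0\}$. For $d=1$ it is half the difference of two signs.

For $d\ge2$, order the relevant nodes by their level $k(u_1+\dots+u_d)$. A level contains $O(k^{d-2})$ of them, and levels within a grid cell differ by at most $d$. Since $b\ge Ck^{d-2}$, the relevant nodes of each cell lie in two consecutive batches. Fit the batches in order, always retaining the previous one, and add up the contributions of the cells to the integral. A precision of $O(\lambda)$ bits identifies the integer.

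Treat the unit cube first. If the scan does not stop, the degree is 1, because by (A4) the linear homotopy from $m$ to $x-(\frac12,\dots,\frac12)$ has no zero on the boundary. Now halve the current box along a longest side and treat one half. By additivity of the degree we can keep a half of nonzero degree. After $O(\lambda)$ steps the box contains a zero and has diameter at most $c\varepsilon^{1/\min(\beta,1)}$, so any of its points serves as $\hat\theta$. The number of observations is $O(\lambda\lceil k^{d-1}/b\rceil t_0)$. $\square$

For $d\le2$, Theorem 1 reaches down to logarithmic memory. For $d=3$ a further argument removes the need to store the front of the sweep.

**Theorem 2.** *Assume (A1)–(A4), and let $d=3$ and $s\ge C\lambda^2$. There is a procedure (1) with $N\le C\lambda^4n_*(\varepsilon,s)$ and $P(|m(\hat\theta)|\le\varepsilon)\ge1-\varepsilon$.*

The main result is the converse.

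**Theorem 3.** *Let $d\ge1$ and $\delta>0$. For all sufficiently small $\varepsilon$ and all $s\ge1$,*
$$n(\varepsilon,s)\ge\varepsilon^{\delta}\,n_*(\varepsilon,s).$$
*For $d\ge2$ the bound remains true if the design is uniform and $m$ is also known to have exactly one zero $\theta$, a nonsingular derivative at $\theta$, and $|m(x)|>\varepsilon$ for $|x-\theta|_\infty>C_\delta h$. It then holds even for procedures that only achieve $P(|\hat\theta-\theta|_\infty\le1/20)\ge3/4$.*

The simulation theorem behind this bound involves neither zeros nor smoothness. Let the law of $X$ be known, and let (A2) hold with
$$m=m_w=m_0+\sum_{i=1}^K\Phi_i\,w_i,\qquad w_i\in\mathbb R^q, \tag{3}$$
where $m_0$ and the matrix valued functions $\Phi_i$ are known. The unknown of interest is a word $z\in\Sigma^K$ over a finite alphabet. Given $z$, the $w_i$ are drawn once, independently, from laws $\gamma_{z_i}$.

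(A5) The laws $\gamma_\sigma$, $\sigma\in\Sigma$, have finite support in the unit ball and the same moments of all orders below $r$.

A block of $T$ observations says little about any one direction.

(A6) With probability at least $1-\kappa$,
$$\sum_{l=1}^T\Big|\sum_i\Phi_i(X_l)u_i\Big|^2\le\frac{a^2}2\sum_i|u_i|^2\quad\text{for all }u\in(\mathbb R^q)^K.$$

A *query algorithm* sees no data. It reads coordinates of $z$, chosen adaptively and possibly at random.

**Theorem 4.** *Assume (A2), (3), (A5) and (A6). Let $B>a$ be such that $\rho=\pi/(8aB)\ge2$. Let $R\ge1$ be an integer and $0<\alpha<1$. For every recursion (1) there is a query algorithm that reads at most $(R-1)s/\alpha$ coordinates, in $R-1$ rounds, and has the following property. For every $z$, the law of its output is within total variation distance*
$$\alpha+R\left\{\kappa+K\,P\big(\chi_q^2>(B-a)^2\big)+(1+14\rho^{-r})^K-1\right\} \tag{4}$$
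*of the law of $(Z_{RT},\omega)$.*

**Remark 1.** The number $R$ may be so large that the data determine all of $z$ with high probability. It is the bound on $s$ that limits the number of queries. The proof also allows unlimited memory within a block, and access to the states at the ends of all earlier blocks. It therefore covers $R$ machines that each broadcast $s$ bits in turn.

**Remark 2.** Theorem 3 is a minimax statement about a single pass through the data. Its least favourable functions depend on $\varepsilon$, and it makes no claim about asymptotics at one fixed $m$. We do not know whether it is sharp for $d\ge4$ and $s$ much smaller than $h^{-(d-2)}$.

## 3. Rates of Convergence and an Application

Let $s=n^{\sigma+o(1)}$ with $s\ge\log^3n$, and let $\varepsilon_n$ be the infimum of the $\varepsilon$ with $n(\varepsilon,s)\le n$. Theorem 3 gives
$$\varepsilon_n\ge n^{-e(\sigma)+o(1)},\qquad e(\sigma)=\min\left\{\frac{\beta}{2\beta+d},\ \frac{(1+\sigma)\beta}{2\beta+2d-1}\right\}.$$
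By Theorems 1 and 2 equality holds if $d\le3$, and also if $\sigma>(d-2)/(2\beta+d+1)$. In every dimension, therefore, the unrestricted exponent $\beta/(2\beta+d)$ is attained if and only if
$$\sigma\ge\frac{d-1}{2\beta+d}.$$

**Table 1.** Exponents for $\beta=2$.

| $d$ | rate, unlimited memory | rate, $\sigma=0$ | least $\sigma$ for the full rate |
|---|---|---|---|
| 1 | 2/5 | 2/5 | 0 |
| 2 | 1/3 | 2/7 | 1/6 |
| 3 | 2/7 | 2/9 | 2/7 |

As an application, consider confidence regions of fixed width. Suppose it is known that $|m(x)|>\varepsilon$ whenever $|x-\theta|_\infty>\varrho$. The procedures of Theorems 1 and 2 then give the region $\hat\theta+[-\varrho,\varrho]^d$, with coverage at least $1-\varepsilon$. For $d\ge2$, Theorem 3 shows that coverage $3/4$ costs at least $\varepsilon^\delta n_*(\varepsilon,s)$ observations for every $\varrho$ between $C_\delta h$ and $1/20$. Thus, in the range of Theorems 1 and 2, a rough location of the zero is essentially as expensive as a precise one.

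## 4. Proofs

We first prove four lemmas. Lemma 1 serves the upper bounds, Lemma 2 is the core of Theorem 4, and Lemmas 3 and 4 supply the hard instances for Theorem 3.

With the notation of Section 2, let $P_u$ be the polynomial of degree $\ell$ that minimizes $\int_{S_u}|m-P|^2f$.

**Lemma 1.** *Assume (A1)–(A3). Then $\sup_{S_u}|P_u-m|\le Ck^{-\beta}$. Fix $A$, and let $\hat P_u$ be fitted from $t\le\varepsilon^{-A}$ observations, where $\Delta=(k^d\lambda/t)^{1/2}\le c$. With probability at least $1-\varepsilon^A$, uniformly on $S_u$,*
$$\hat P_u-P_u=\Lambda_u+O(\Delta^2),\qquad \Lambda_u=O(\Delta).$$
*Here $\Lambda_u$ is a sum of $t$ independent centred polynomials. The $l$-th vanishes unless $X_l\in S_u$, and is bounded by $C(1+|\xi_l|)k^d/t$. The fit can be computed with $O(\lambda)$ bits.*

**Proof.** Let $\phi(x)$ be the vector of monomials of degree at most $\ell$ in $k(x-u)$, multiplied by the indicator of $S_u$. By (A1), the eigenvalues of $G=k^dE\phi\phi^\top$ lie between positive constants. The projection $m\mapsto P_u$ is therefore bounded in the supremum norm. It fixes the Taylor polynomial, which proves the first claim.

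The coefficients of $\hat P_u-P_u$ are $\hat G^{-1}\hat g$, where $\hat G$ is the empirical version of $G$ and
$$\hat g=k^dt^{-1}\sum_l\phi(X_l)(Y_l-P_u(X_l))^\top.$$
The normal equations give $E\hat g=0$. By Bernstein's inequality, $\hat G-G$ and $\hat g$ are $O(\Delta)$ with the stated probability. Let $\Lambda_u$ have coefficients $G^{-1}\hat g$.

Only the running sums of $\phi\phi^\top$ and $\phi Y^\top$ are stored. Round their terms to multiples of $\varepsilon^{C}$ and use registers of range $\varepsilon^{-C}$. For large $C$ the rounding error is $O(\Delta^2)$ and overflow has negligible probability. $\square$

We turn to the setting of Theorem 4. For $w\in\mathbb C^q$ with $|\operatorname{Im}w|\le\rho$, define on the ball $|v|\le B$
$$p_w(v)=\frac{\exp(a\,w\cdot v-|v|^2/2)}{\int_{|v'|\le B}\exp(a\,w\cdot v'-|v'|^2/2)\,dv'}.$$
Numerator and denominator are nonzero and have arguments in $[-\pi/8,\pi/8]$. Hence $p_w$ is holomorphic in $w$, and
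$$\int p_w=1,\qquad |\operatorname{Im}p_w|\le\operatorname{Re}p_w. \tag{5}$$
In particular $\operatorname{Re}p_w$ is a probability density.

Let $\Gamma_t(y'\mid y,v)$ be transition probabilities on a finite set, depending measurably on $v\in(\mathbb R^q)^K$, and fix an initial state $y_0$. Given probability densities $p=(p_1,\dots,p_K)$ on the ball, let $E_i$ integrate $v_i$ against $p_i$. The Hoeffding components
$$\psi^H=\prod_{i\in H}(1-E_i)\prod_{i\notin H}E_i\,\psi,\qquad H\subset\{1,\dots,K\},$$
of a function $\psi$ are orthogonal in $L^2(p_1\otimes\dots\otimes p_K)$ and sum to $\psi$.

A *record* is a sequence $\tau=(y_1,H_1,\dots,y_t,H_t)$ of states and subsets. Put
$$F_\tau(p)=\prod_{u=1}^t\|\psi_u^{H_u}\|^2,\qquad \psi_u(v)=\Gamma_u(y_u\mid y_{u-1},v)^{1/2}.$$
Summing over the $H_u$ gives the law of the chain driven by independent inputs with density $p_1\otimes\dots\otimes p_K$. So the $F_\tau(p)$ are probability distributions on records, consistent in $t$. The sets $H_u$ will be the queries. This use of orthogonal components resembles the recording of quantum queries by Zhandry (2019).

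If the $p_i$ are independent random densities with laws $\mu_i$, write $F_\tau(\mu_1,\dots,\mu_K)$ for the expectation of $F_\tau(p)$. Identify $\gamma_\sigma$ with the law of $p_w$ for $w\sim\gamma_\sigma$, and put
$$P_z(\tau)=F_\tau(\gamma_{z_1},\dots,\gamma_{z_K}).$$
Fix a letter $0\in\Sigma$. Let $H(\tau)=H_1\cup\dots\cup H_{t-1}$, the last set being omitted. Let $z[\tau]$ agree with $z$ on $H(\tau)$ and equal $0$ elsewhere.

**Lemma 2.** *Assume (A5) and $\rho\ge2$, and put $\eta=14\rho^{-r}$. For all $z$ and $t$,*
$$\sum_\tau|P_z(\tau)-P_{z[\tau]}(\tau)|\le(1+\eta)^K-1.$$

**Proof.** Fix $i$ and the densities $p_j$, $j\ne i$, and suppress the latter from the notation. Call two records equivalent if they agree after $i$ is deleted from all their sets. Fix an equivalence class $\mathcal C$. Exactly two of its records satisfy $i\notin H(\tau)$. Let $\sum'$ denote the sum over these two.

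Let $\Psi_u(v_i)\in L^2(\bigotimes_{j\ne i}p_j)$ be the component of $\psi_u(v_i,\cdot)$ belonging to $H_u\setminus\{i\}$. Put
$$C_u(p_i)=\Big\langle\int\Psi_up_i,\int\Psi_up_i\Big\rangle,\qquad D_u(p_i)=\int\|\Psi_u\|^2p_i.$$
The $u$-th factor of $F_\tau$ is $C_u$ if $i\notin H_u$, and $D_u-C_u$ otherwise. Extend these expressions to complex $p_i=p_w$, taking the inner product to be bilinear.

Let $A_1$ and $A_2$ be the real and imaginary parts of $\int\Psi_up_w$. Since $\int\operatorname{Im}p_w=0$, (5) and the Cauchy–Schwarz inequality give
$$\|A_2\|^2=\Big\|\int(\Psi_u-A_1)\operatorname{Im}p_w\Big\|^2\le\int\|\Psi_u-A_1\|^2\operatorname{Re}p_w=D_u(\operatorname{Re}p_w)-\|A_1\|^2.$$
Therefore $|C_u(p_w)|\le\|A_1\|^2+\|A_2\|^2\le D_u(\operatorname{Re}p_w)$. No constant is lost here, which is why the final bound does not depend on $t$. For the last factor we also use $|D_t(p_w)|\le\sqrt2D_t(\operatorname{Re}p_w)$. Multiplying, we obtain
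$${\sum}'|F_\tau(p_w)|\le(2+\sqrt2)\prod_uD_u(\operatorname{Re}p_w)=(2+\sqrt2)\sum_{\tau\in\mathcal C}F_\tau(\operatorname{Re}p_w). \tag{6}$$

Next we use the matching moments, a device of Lepski, Nemirovski and Spokoiny (1999). For real $w$ in the unit ball, apply Cauchy's formula to $\zeta\mapsto F_\tau(p_{\zeta w})$. It shows that $F_\tau(p_w)$ differs from its Taylor polynomial in $w$ of degree $r-1$ by at most $2\rho^{-r}$ times the mean of $|F_\tau(p_{\zeta w})|$ over $|\zeta|=\rho$. By (A5) this polynomial has the same expectation under $\gamma_\sigma$ and $\gamma_0$.

Let $\mu^*$ be the law of $\operatorname{Re}p_{\zeta w}$, where $w\sim(\gamma_\sigma+\gamma_0)/2$ and $\zeta$ is independent and uniform on that circle. Since $4(2+\sqrt2)<14$, (6) yields
$${\sum}'|F_\tau(\gamma_\sigma)-F_\tau(\gamma_0)|\le\eta\sum_{\tau\in\mathcal C}F_\tau(\mu^*). \tag{7}$$
The law $\mu^*$ depends neither on $\mathcal C$ nor on the other densities. By averaging, (7) remains true when those densities are random, with laws that may depend on $\mathcal C$.

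Now change one coordinate at a time. For arbitrary laws $\mu=(\mu_{i+1},\dots,\mu_K)$ put
$$F^i_\tau(\mu)=F_\tau(\gamma_{z[\tau]_1},\dots,\gamma_{z[\tau]_i},\mu),\qquad M_i=\sup_\mu\sum_\tau F^i_\tau(\mu).$$
Then $M_0=1$. For $j<i$ the letter $z[\tau]_j$ is constant on each class $\mathcal C$. Also $z[\tau]_i=z_i$ when $i\in H(\tau)$. Summing (7) over the classes, with $\sigma=z_i$, therefore gives
$$\sum_\tau|F^i_\tau(\mu)-F^{i-1}_\tau(\gamma_{z_i},\mu)|\le\eta\sum_\tau F^{i-1}_\tau(\mu^*,\mu)\le\eta M_{i-1}.$$
Hence $M_i\le(1+\eta)^i$. Taking $\mu_j=\gamma_{z_j}$ and summing over $i$ proves the lemma. $\square$

Next let $d\ge2$, and consider the grid graph on $\{0,\dots,k-1\}^d$ with its edges oriented in the positive coordinate directions. An *$M$-flow with sink $v^*$* assigns to each edge an integer of modulus at most $M$, in such a way that at every vertex $v$
$$\text{inflow}-\text{outflow}+1\{v=0\}=1\{v=v^*\}. \tag{8}$$
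The next lemma is a variant of the bound of Chen and Teng (2007). Its proof adapts the path cutting argument of Göös and Rubinstein (2018).

**Lemma 3.** *For $0<\nu<d-1$ there is an $M$ with the following property. If $Q=o(k^{d-1-\nu})$ and $k$ is large, no algorithm with at most $Q$ queries can output, for every $M$-flow and with probability at least $0.7$, a point within sup-distance $k/15$ of the sink.*

**Proof.** Let $[u,v]$ be the unit flow from $u$ to $v$ along the path that adjusts the coordinates in their natural order. Call it a hop. If $u$ and $v$ are independent and uniform, the hop uses a given edge with probability at most $k^{1-d}$.

Put $J=2\lfloor k^{d-1-\nu}\rfloor$ and $v_0=0$. Let $v_1,\dots,v_J$ be independent uniform vertices, and let $j$ be independent and uniform on $\{1,\dots,J/2\}$. Define
$$z^1=\sum_{l=0}^{J-1}[v_l,v_{l+1}],\qquad z^2=z^1-[v_j,v_{j+1}],\qquad z^3=z^2+[v_J,v_{j+1}].$$
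Then $z^1$ is a path with sink $v_J$. The flow $z^3$ is a path with sink $v_j$, together with a cycle through $v_{j+1},\dots,v_J$.

The hops with $l\ge1$ of a given parity are independent. The probability that $M_0$ of them use a given edge is thus at most $k^{-\nu M_0}$. Take an integer $M_0>d/\nu$ and $M=2M_0$. With probability $1-o(1)$, no edge is used by more than $M$ of the $J+1$ hops above.

Fix the random choices of the algorithm, and let it treat values outside $[-M,M]$ as $0$. If the hops of $z^1$ use no edge more than $M$ times, at most $QM$ of them meet an edge queried on input $z^1$. These hops do not depend on $j$. So the runs on $z^1$ and $z^2$ differ with probability at most $2QM/J+o(1)$.

Given $j$, a cyclic shift of $v_{j+1},\dots,v_J$ preserves their law and the flow $z^3$. These shifts permute the at least $J/2$ hops of the cycle transitively. The same count therefore shows that the runs on $z^3$ and $z^2$ differ with probability at most $2QM/J+o(1)$.

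A successful algorithm would thus output a point within $k/15$ of both $v_J$ and $v_j$ with probability at least $0.4-o(1)$. But these vertices are independent and uniform, so such a point exists with probability at most $(4/15+1/k)^d<0.1$. $\square$

To apply Theorem 4 we must encode a flow by a vector field that is affine in $w$, although the flow is invisible in the low moments of $w$. The last lemma makes this possible.

Let $d,q\ge2$, and let $W\subset\mathbb R^q$ be a finite subset of a sphere centred at $0$. Let $\mathcal A$ be the space of affine maps $\mathbb R^q\to\mathbb R^d$, and $\mathcal A_W$ the set of those with no zero in $W$. For a continuous map $x\mapsto A_x$ from a $(d-1)$-sphere to $\mathcal A_W$, let $\deg_w$ be the degree of $x\mapsto A_x(w)/|A_x(w)|$.

**Lemma 4.** *(i) The degrees define an isomorphism $\pi_{d-1}(\mathcal A_W)\cong\mathbb Z^W$.*

*(ii) Every continuous map $\partial[0,1]^d\to\mathcal A_W$ has a continuous extension $[0,1]^d\to\mathcal A$ such that, for each $w\in W$, the field $x\mapsto A_x(w)$ has exactly $|\deg_w|$ zeros and is affine and nonsingular near each of them.*

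**Proof.** The subspaces $L_w=\{A:A(w)=0\}$ have codimension $d$, and their pairwise intersections have codimension $2d$. Let $\mathcal A'$ be the complement of these intersections. By general position, $\mathcal A'$ is $(2d-2)$-connected, $\mathcal A_W$ is $(d-2)$-connected, and each $L_w\cap\mathcal A'$ is connected. The exact sequence of the pair and the Thom isomorphism give
$$H_{d-1}(\mathcal A_W)\cong H_d(\mathcal A',\mathcal A_W)\cong\bigoplus_wH_0(L_w\cap\mathcal A')=\mathbb Z^W.$$
The generators are small spheres linking the $L_w$, and their degree vectors are the unit vectors. For $d\ge3$, (i) follows from the Hurewicz theorem.

For $d=2$ it remains to show that $\pi_1(\mathcal A_W)$ is abelian. Identify $\mathbb R^2$ with $\mathbb C$, so that the $L_w$ are complex hyperplanes in $\mathbb C^{q+1}$. No three points of a sphere are collinear, so any three of the defining linear forms are independent. A generic affine complex plane therefore meets the $L_w$ in lines of which no two are parallel and no three concurrent. We use two classical facts going back to Zariski:

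* The complement of such lines in $\mathbb C^2$ has abelian fundamental group (Hattori, 1975).
* The fundamental group of a generic plane section of a hypersurface complement maps onto that of the whole complement (Hamm and Lê, 1973).

This proves (i).

For (ii), choose disjoint closed balls inside the cube, $|\deg_w|$ of them for each $w$. On a ball with centre $x_0$ assigned to $w$, put
$$A_x(w')=(|w|^2-w\cdot w')e+c\,U(x-x_0).$$
Here $e$ is a unit vector and $U$ is orthogonal with determinant $\operatorname{sign}\deg_w$. For small $c$ and $w'\in W$, this vanishes only when $w'=w$ and $x=x_0$.

Join the balls to the boundary of the cube by disjoint arcs, and extend the map along the arcs within $\mathcal A_W$. What remains is one $d$-cell. The class of its boundary has degree vector zero, so by (i) the map extends over this cell within $\mathcal A_W$. $\square$

**Proof of Theorem 2.** Let $b$ be a power of two of order $cs/\lambda$, with $c$ small. If $b>k$, Theorem 1 applies. Otherwise we keep the scan and the bisection. We also keep the sweep for boxes whose shortest side is below $b/k$, since these have $O(b)$ relevant nodes per level and need $O(b)$ batches of size $Cb$.

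The boundary of a larger box consists of at most 12 dyadic squares. Put $\bar m=\sum\chi_uP_u$. We may assume $|\bar m-m|\le\varepsilon/40$, so that after the scan $|\bar m|\ge2\varepsilon/5$ on these squares. For a square $F$ write $I_F(g)=\int_Fg^*\Omega$.

Let $F$ be a dyadic subsquare with side $l/k$, where $l\ge b$. Fit the $4l$ nodes on $\partial F$ from $Clt_0$ observations per batch, so that $\Delta\le c\varepsilon/\sqrt l$ in Lemma 1. Let $m^F$ be $\bar m$ with $P_u$ replaced by these fits at these nodes. We claim that, except with probability an arbitrary power of $\varepsilon$,
$$|I_F(m^F)-I_F(\bar m)|\le1/40. \tag{9}$$
Put $g=m^F-\bar m$, and let a prime denote the derivative along $\partial F$. By Stokes' theorem the difference in (9) is, up to sign,
$$\frac1{4\pi}\int_0^1\oint_{\partial F}\frac{\det(\bar m,\ g,\ \bar m'+tg')}{|\bar m+tg|^3}\,dt.$$
On a grid edge the components of $\bar m$ and $g$ are polynomials of bounded degree, so they have boundedly many monotone pieces. On each edge, therefore,
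$$\int|\bar m'|/|\bar m|^2\le C/\varepsilon,\qquad \int|g'|\le C\Delta.$$
It follows that the difference equals $\sum_u\mathcal L_u(\Lambda_u)+O(l\Delta^2/\varepsilon^2)$, where the $\mathcal L_u$ are nonrandom linear functionals of norm $O(1/\varepsilon)$. Each observation enters at most eight of the $\Lambda_u$. Bernstein's inequality, applied to the sum over observations, bounds the first term by $C\sqrt l\,\Delta/\varepsilon$. For small $c$ this proves (9).

We compute $I_F(m^F)$ recursively. If $l=b$, hold the boundary fits in memory and sweep $F$ row by row with ordinary fits. By Stokes' theorem the interior fits do not affect the integral.

If $l>b$, add the values computed for the four quarters of $F$. By (9) the sum is within $1/8$ of $I_F(m^F)$, so it suffices to find $I_F(m^F)$ modulo 1. Use $\omega$ to choose a ray from the origin in a uniform direction. Almost surely it misses the curve $m^F(\partial F)$. Off this ray $\Omega$ has a primitive, and the integral of the primitive along the curve equals $I_F(m^F)$ modulo 1. This line integral is accumulated in one trip around $\partial F$, retaining only the first, the previous and the current batch.

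The final sum over at most 12 squares is within $12/40<1/2$ of the degree, which leaves room for rounding errors. A square costs $O(l^2t_0/b)$ observations, so each of the $O(\lambda)$ levels costs $O(k^2t_0/b)$. The recursion stack occupies $O(\lambda^2)$ bits. There are $O(\lambda)$ bisections, and the theorem follows. $\square$

**Proof of Theorem 4.** The algorithm first draws $\omega$, which we now fix. Divide the observations into $R$ blocks of length $T$.

In a block let $D$ be the design matrix, so that the responses minus $m_0$ form the vector $Dw+N(0,I)$. On the event in (A6) we have $2a^{-2}DD^\top\le I$. That vector can then be generated as
$$a^{-1}D(V+\xi')+N(0,\,I-2a^{-2}DD^\top),$$
with $V\sim N(aw,I)$, $\xi'\sim N(0,I)$ and the last term independent given the design. Off the event, set the responses to zero. Let $\Gamma_t(y'\mid y,v)$ be the probability that block $t$, so generated, moves the state from $y$ to $y'$ when $V=v$. It does not depend on $w$.

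Now replace the law of each $V_i$ by $p_{w_i}$, which is that law conditioned on $|V_i|\le B$. The two modifications change the law of the states by at most $R\{\kappa+KP(\chi_q^2>(B-a)^2)\}$. The states at the ends of the blocks then have the law of $(y_1,\dots,y_R)$ under $P_z$.

We bound the size of $H_t$ by a Fisher information estimate of the kind used by Barnes, Han and Özgür (2019). Fix $y$ and $v$, and write $\Gamma(y')=\Gamma_t(y'\mid y,v)$. Since $v$ enters only through $v+\xi'$, we have $\nabla_v\Gamma(y')=\Gamma(y')E(\xi'\mid y')$. By Jensen's inequality,
$$\exp\{u\cdot E(\xi'\mid y')\}\le e^{|u|^2/2}/\Gamma(y')\quad\text{for all }u.$$
Hence $|E(\xi'\mid y')|^2\le2\log(1/\Gamma(y'))$, and
$$\sum_{y'}|\nabla_v\Gamma(y')^{1/2}|^2\le\frac12\sum_{y'}\Gamma(y')\log\frac1{\Gamma(y')}\le s.$$
(A transition probability that vanishes for one $v$ vanishes for all, and is omitted.)

A normal law with identity covariance, conditioned on a convex set, satisfies $\operatorname{Var}\psi\le E|\nabla\psi|^2$ (Brascamp and Lieb, 1976). For real $w$, therefore,
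$$\sum_H|H|\,\|\psi^H\|^2=\sum_i\|(1-E_i)\psi\|^2\le E|\nabla\psi|^2.$$
Summing over $y'$ shows that $E|H_t|\le s$ under $P_z$.

The algorithm builds a record step by step. Suppose it has produced a record $\tau'$ of length $t-1$ and has read $z$ on $H_1\cup\dots\cup H_{t-1}$. It then knows the word $z'=z[\tau]$, which is the same for all one-step extensions $\tau$ of $\tau'$. It draws $(y_t,H_t)$ from $P_{z'}(\cdot\mid\tau')$, or arbitrarily if $P_{z'}(\tau')=0$. If $t<R$, it reads $z$ on $H_t$. By Lemma 2,
$$\sum_\tau P_z(\tau')\,\big|P_z(\tau\mid\tau')-P_{z'}(\tau\mid\tau')\big|\le2\sum_\tau|P_z(\tau)-P_{z'}(\tau)|\le2\{(1+\eta)^K-1\}.$$
Coupling step by step, the simulated record equals a record of law $P_z$ except with probability $R\{(1+\eta)^K-1\}$.

The algorithm outputs $(y_R,\omega)$, and gives up if it is about to exceed $(R-1)s/\alpha$ queries. Under $P_z$ this has probability at most $\alpha$, by Markov's inequality. Adding the errors gives (4). $\square$

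**Proof of Theorem 3.** Put $\nu=\delta/5$, which we may take to be small. Suppose that a successful procedure has $EN\le\varepsilon^{5\nu}n_*$ throughout the class. Stop it at $n=\lceil100\varepsilon^{5\nu}n_*\rceil$. It still succeeds with probability at least $0.74$. By freezing the state and storing the stopping time, we make it a recursion with $s'\le C\lambda s$ bits whose output is determined by $\omega$ and the state at any time from $n$ on.

If $d=1$, take two smooth monotone functions satisfying (A3) that pass from $-2\varepsilon$ to $2\varepsilon$ on adjacent intervals of length $Ch$. The sets where they are at most $\varepsilon$ in modulus are disjoint. The Kullback–Leibler divergence of the two samples is $O(n\varepsilon^2h)=o(1)$, a contradiction.

Let $d\ge2$. Take $M$ from Lemma 3, with $\beta\nu$ in the place of $\nu$. Fix an integer $r$ with $r\nu/2>2d/\beta$. Constants may now depend on $M$ and $r$.

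*The priors.* Let $\Sigma=\{-M,\dots,M\}$, and let the indices $i$ be the edges of the grid graph. Let $\gamma_\sigma$ be uniform on the $r$ points of the unit circle in $\mathbb R^2$ with angles
$$\frac{2\pi}r\Big(l+\frac{\sigma}{2M+1}\Big),\qquad l=0,\dots,r-1.$$
The mean of a trigonometric polynomial of degree below $r$ over $r$ equidistant points is its constant term. So (A5) holds. The supports are disjoint. Call their union $W$, and let $\sigma(w)$ be the letter belonging to $w\in W$.

*The outer field.* We construct a continuous field $G_w$ on $\mathbb R^d$. Let $e$ be the last unit vector. For $x_d\ge0$ and outside the open cube $(0,k)^d$, put $G_w=e$, except on the face $[0,1]^{d-1}\times\{0\}$. For $x_d\le0$, write $x'=(x_1-\frac12,\dots,x_{d-1}-\frac12)$ and put
$$G_w=\Big(\frac{x'}{|x'|}\sin\vartheta,\ \cos\vartheta\Big),\qquad \vartheta=\pi\{1-\varphi(8|x'|-1)\,\varphi(2x_d+1)\},$$
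where $\varphi(t)=\min(1,\max(0,t))$. This is a unit vector. It equals $-e$ for $x_d\le-\frac12$, and also for $|x'|\le\frac18$. On the plane $x_d=0$ it equals $e$ for $|x'|\ge\frac14$. On the exceptional face it covers the unit sphere once, and so contributes some $\iota\in\{-1,1\}$ to the degree on $\partial[0,1]^d$.

*The faces.* To a vertex $v$ belongs the cell $Q_v=v+[0,1]^d$. To an edge $i$ from $v$ to $v'$ belongs the common face of $Q_v$ and $Q_{v'}$. By Lemma 4(i) there is a map $x\mapsto A_x\in\mathcal A_W$ on this face with two properties. It equals the constant map $e$ on the rim of the face. For each $w_i\in W$, the field $G_w(x)=A_x(w_i)$ contributes $\iota\sigma(w_i)$ to the degree on $\partial Q_{v'}$, and hence $-\iota\sigma(w_i)$ to the degree on $\partial Q_v$. Use the same map for all parallel faces.

*The cells.* On $\partial Q_v$ the field is now an affine function of the $l\le2d$ variables $w_i$ of the edges at $v$. These range over $W^l$, which lies on a sphere in $\mathbb R^{2l}$. Extend the field to $Q_v$ by Lemma 4(ii), using the same extension for cells with the same boundary data.

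Let $z$ be an $M$-flow with sink $v^*$, and let $\sigma(w_i)=z_i$ for all $i$. By (8) the degree on $\partial Q_v$ is $\iota1\{v=v^*\}$. Thus $G_w$ has exactly one zero. It lies inside $Q_{v^*}$, and $G_w$ is affine and nonsingular near it.

*Smoothing.* The fields $G_w$ consist of the outer field and of translates of finitely many pieces that do not depend on $k$. They are therefore uniformly bounded and uniformly equicontinuous. For the $w$ just described there are also fixed $c_1,c_2>0$ with the following property. The field $G_w$ is affine on a ball of radius $2c_1$ about its zero, contained in $Q_{v^*}$, and $|G_w|\ge2c_2$ outside the concentric ball of radius $c_1$.

Convolve with an even smooth probability kernel of sufficiently small fixed radius, below $\min(c_1,\frac14)$. The result $\tilde G_w$ equals $G_w$ on the smaller ball and has modulus at least $c_2$ elsewhere. Its derivatives of each order are uniformly bounded. Put $k=\lfloor c/h\rfloor$ and
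$$m_w(x)=\frac{2\varepsilon}{c_2}\,\tilde G_w\big((k+2)x-(1,\dots,1)\big),\qquad x\in[0,1]^d.$$
For small $c$ this satisfies (A3). Condition (A4) is inherited from the outer field. The function $m_w$ has a unique zero, which is nonsingular, and $|m_w|>\varepsilon$ outside the rescaled cell $Q_{v^*}$. So it belongs to the restricted class of the theorem. Under either success criterion, the rescaled estimate is within $(k+2)/20+1\le k/15$ of $v^*$.

*Simulation.* The family $m_w$ has the form (3), with $q=2$ and $K\le dk^d$. Each $\Phi_i$ is bounded by $C\varepsilon$ and has support of volume $O(k^{-d})$. Each point lies in boundedly many supports.

Take the uniform design and $T=\lfloor\varepsilon^{-2+2\nu}k^d\rfloor$. By Chernoff's bound every support receives $O(Tk^{-d})$ of the $T$ design points, except with probability $\kappa\le Ke^{-c/\varepsilon}$. Hence (A6) holds with $a=C\varepsilon^\nu$.

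Apply Theorem 4 with $B=\lambda$, $\alpha=0.01$ and $R=\lceil n/T\rceil=O(k^{d-1})$. For small $\varepsilon$ we have $\rho\ge\varepsilon^{-\nu/2}$, so $RK\rho^{-r}\to0$ by the choice of $r$. The other terms in the braces of (4) are smaller than any power of $\varepsilon$. Thus (4) equals $0.01+o(1)$. We obtain a query algorithm that locates the sink of every $M$-flow to within $k/15$, with probability at least $0.7$.

If $s\ge h^{-(d-1)}$, then $n\le T$ and the algorithm makes no queries. Otherwise it makes at most
$$100\,s'n/T\le C\lambda\varepsilon^{3\nu}k^{d-1}=o(k^{d-1-\beta\nu})$$
queries. Both cases contradict Lemma 3. $\square$
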